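# Exact Overreflection Threshold for Convex Feasibility Problems with an Obtuse Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of reflection-projection seeks a common point of an obtuse cone and $N$ closed convex sets by reflecting into the cone and then projecting onto the sets in turn. The reflection is the relaxed projection with parameter $\alpha=2$, the value at which the usual theory ends. We ask how far beyond the reflection one may go.

With exact projections onto the $N$ sets, the undamped method with parameter $\alpha\ge 2$ converges for all consistent problems in Euclidean spaces if and only if $\alpha<3$ when $N=1$, and if and only if $\alpha\le 2+1/N$ when $N\ge2$. We also find the exact parameter region when these $N$ projections are relaxed. Within the region, the iterates converge weakly in Hilbert space, although they need not be Fejér monotone. Off its boundary, they converge linearly if the constraints are boundedly linearly regular. For every choice of parameters outside the region, we construct a consistent polyhedral problem with a periodic orbit. For one affine constraint with its exact projection, the threshold 3 is already sharp for the nonnegative orthant in $\mathbb R^3$ and for the $3\times3$ positive semidefinite matrices.

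**Key Words.** Convex feasibility problems, obtuse cones, overrelaxation, projection methods, Lyapunov functions, periodic orbits.

## 1. Introduction

In what follows, $\mathbb X$ is a real Hilbert space, $K$ is a closed convex cone in $\mathbb X$, and $C_1,\dots,C_N$ are closed convex sets such that
$$C:=K\cap C_1\cap\dots\cap C_N\ne\emptyset .$$
Except in Section 7, the cone $K$ is obtuse (Definition 2.1). For a nonempty closed convex set $A$ with projector $P_A$, we write
$$P_A^\lambda:=I+\lambda(P_A-I).$$
To find a point in $C$, we consider the iteration
$$x_{k+1}:=P_{C_N}^{\beta_N}\cdots P_{C_1}^{\beta_1}P_K^{\alpha}x_k,\qquad 0<\beta_i<2. \tag{1}$$

For $0<\alpha<2$, the convergence of (1) is classical (Ref. 1). The choice $\alpha=2$, $\beta_i=1$ is the method of reflection-projection of Bauschke and Kruk (Ref. 2). In their experiment with the orthant and an affine subspace (Ref. 2, Section 5.4), the best value of $\alpha$ was 2, which was also the largest value tried.

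For general cones, there is good reason to stop there. If $K$ is a proper subspace and $\alpha>2$, then $P_K^\alpha$ multiplies the distance to $K$ by $\alpha-1>1$. An obtuse cone behaves differently: the point $P_K^\alpha x$ lies in $K$ however large $\alpha$ is. For the orthant, $P_K^\alpha$ flips each negative coordinate and magnifies it by the factor $\alpha-1$. It is therefore natural to ask for which $\alpha\ge2$ the iteration (1) still converges. We call it the method of overreflection-projection.

The purpose of this paper is to answer this question exactly. Set
$$\gamma_i:=\frac{\beta_i}{2-\beta_i},\qquad \Gamma:=\gamma_1+\dots+\gamma_N .$$
We prove (Theorems 4.1 and 5.1) that, for $\alpha\ge 2$, the method converges for all consistent problems with an obtuse cone in Euclidean spaces, and all starting points, if and only if
$$(\alpha-2)\Gamma<1\quad\text{when }N=1,\qquad\quad(\alpha-2)\Gamma\le1\quad\text{when }N\ge2. \tag{2}$$
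For exact projections, $\Gamma=N$. For $N=1$, condition (2) reads $(\alpha-1)\beta_1<2$.

The closest earlier work is due to Bartz, Dao, and Phan (Ref. 3), Cegielski (Ref. 4), and Cegielski, Reich, and Zalas (Ref. 5). It covers products $U=P_B^\beta P_A^\alpha$ for arbitrary intersecting closed convex sets with $\alpha\beta<4$, and it gives convergence of the damped iteration
$$x\mapsto x+\omega(Ux-x),\qquad 0<\omega<\frac{4-\alpha\beta}{2(\alpha+\beta-\alpha\beta)}.$$
When $\alpha>2$, this bound is less than 1, so (1) is never included. In fact, if $B$ is affine, $\beta=1$, and $x\in B$, then the damped step equals $P_BP_A^{\omega\alpha}x$, where $\omega\alpha<\alpha(4-\alpha)/2\le2$. For two affine subspaces, parameters above 2 are admissible when the relative position of the subspaces permits; see Thao (Ref. 6). By contrast, (2) involves neither damping nor any information on the position of the sets.

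Fejér monotonicity, on which the proof in Ref. 2 rests, is lost in our range (Example 6.1). We replace the squared distance to a solution by a Lyapunov function from which a residual term has been subtracted. Combining distances with function values in this way is a familiar device for first-order methods (Ref. 7), as is the use of cycles to disprove convergence (Ref. 8). The number $\Gamma$ is known from the calculus of averaged operators (Ref. 9).

Section 2 collects the tools, and Section 3 contains the estimates for one sweep through $C_1,\dots,C_N$. Convergence is proved in Section 4 and sharpness in Section 5. Section 6 treats the orthant and the positive semidefinite cone. Section 7 gives a sufficient condition for cones that are not obtuse, and Section 8 concludes.

## 2. Preliminaries

### 2.1. Obtuse Cones

**Definition 2.1.** Obtuse Cone (Goffin, Ref. 10). Let $K^\oplus:=\{g:\langle g,u\rangle\ge0,\ \forall u\in K\}$. The cone $K$ is obtuse if $K^\oplus\subseteq K$, and self-dual if $K^\oplus=K$.

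**Fact 2.1.** Moreau Decomposition. For $x,u\in\mathbb X$ and $g:=u-x$, one has $u=P_Kx$ if and only if $u\in K$, $g\in K^\oplus$, and $\langle u,g\rangle=0$.

**Proof.** See Ref. 11, Chapter 6. □

**Lemma 2.1.** Let $\alpha\ge1$, $x\in\mathbb X$, $g:=P_Kx-x$, and $z\in K$. Then:

(i) $\langle z-x,g\rangle\ge\|g\|^2$.

(ii) $\|P_K^\alpha x-z\|^2\le\|x-z\|^2+\alpha(\alpha-2)\|g\|^2$.

(iii) If $K$ is obtuse, then $P_K^\alpha x\in K$.

**Proof.** By Fact 2.1, $\langle z,g\rangle\ge0$ and $\langle x,g\rangle=-\|g\|^2$, which gives (i). Expanding $\|x-z+\alpha g\|^2$ and using (i) gives (ii). Finally, $P_K^\alpha x=P_Kx+(\alpha-1)g\in K+K^\oplus$, which gives (iii). □

### 2.2. Gradient Steps

It costs nothing to allow more general operators than relaxed projectors. For $i=1,\dots,N$, let $f_i:\mathbb X\to[0,\infty)$ be convex and differentiable, with $\beta_i$-Lipschitz gradient and with zero set $C_i$. Put
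$$T_i:=I-\nabla f_i,\qquad T:=T_N\cdots T_1 .$$

**Example 2.1.**

(i) If $f_i=(\beta_i/2)\,d^2(\cdot,C_i)$, then $T_i=P_{C_i}^{\beta_i}$. This is the setting of (1).

(ii) Let $A_1,\dots,A_M$ be closed convex sets with intersection $C_i$, and let $\omega_j>0$ sum to 1. If $f_i=\frac12\sum_j\omega_jd^2(\cdot,A_j)$, then $T_i=\sum_j\omega_jP_{A_j}$, and we may take $\beta_i=1$.

**Fact 2.2.** If $f$ is convex with $\beta$-Lipschitz gradient, then for all $y,y'\in\mathbb X$,
$$f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\frac1{2\beta}\|\nabla f(y')-\nabla f(y)\|^2 .$$

**Proof.** See Ref. 12, Theorem 2.1.5, whose proof is valid in Hilbert space. □

**Lemma 2.2.** For $y\in\mathbb X$, set
$$e:=\nabla f_i(y),\qquad p:=y-e/\beta_i,\qquad s:=f_i(y)-\|e\|^2/(2\beta_i),$$
and define $e',p',s'$ likewise for $y'\in\mathbb X$. Then:

(i) $\langle e,p'-p\rangle\le s'-s$.

(ii) $0\le s\le\langle e,p-z\rangle$ for every $z\in C_i$.

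**Proof.** By Fact 2.2,
$$\langle e,p'-p\rangle\le f_i(y')-f_i(y)-\frac{\|e'-e\|^2+2\langle e,e'-e\rangle}{2\beta_i}=s'-s .$$
A point $z\in C_i$ minimizes $f_i$, so its triple $(e,p,s)$ is $(0,z,0)$. Applying (i) to the pairs $(z,y)$ and $(y,z)$ gives (ii). □

In Example 2.1(i), we have $p=P_{C_i}y$ and $s=0$.

### 2.3. Weak Convergence

**Fact 2.3.** Opial Lemma. Suppose that $(\|w_k-z\|)$ converges for every $z\in C$ and that all weak cluster points of $(w_k)$ lie in $C$. Then $(w_k)$ converges weakly to a point of $C$.

**Proof.** See Ref. 11, Lemma 2.47. □

## 3. Estimates for One Sweep

The cone plays no role in this section. Given $w\in\mathbb X$, the evaluation of $Tw$ produces
$$y_0:=w,\qquad e_i:=\nabla f_i(y_{i-1}),\qquad y_i:=y_{i-1}-e_i,\qquad v:=\sum_ie_i=w-Tw .$$
Let $p_i$ and $s_i$ be the quantities that Lemma 2.2 attaches to $f_i$ and $y_{i-1}$. Define the normalized steps and their deviations from the weighted mean by
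$$h_i:=e_i/\gamma_i,\qquad r_i:=h_i-v/\Gamma,$$
and set
$$S:=\sum_is_i,\qquad E:=\sum_i\gamma_i\|h_i\|^2,\qquad D:=\sum_i\gamma_i\|r_i\|^2 .$$
Since $\sum_i\gamma_ir_i=0$, we have
$$\Gamma E=\|v\|^2+\Gamma D. \tag{3}$$
The order of the sets enters through
$$\rho_i:=\sum_{j<i}\gamma_j-\sum_{j>i}\gamma_j,\qquad q:=\frac1\Gamma\sum_i\gamma_i\rho_ir_i .$$

**Definition 3.1.** Potential. The potential of the sweep starting at $w$ is
$$\Psi:=S+\tfrac14\|v\|^2+\tfrac14E-\tfrac12\langle q,v\rangle+\tfrac5{12}\Gamma D .$$

For $N=1$, we have $D=0$, $q=0$, and $\Psi=f_1(w)$. For $N\ge2$, the displacement $I-T$ is in general not a gradient, and $\Psi$ takes the place of the missing primitive.

Quantities belonging to a second starting point $w'$ will carry a prime. For $a,b\in\mathbb X^N$, let
$$B(a,b):=\sum_{i,j}\operatorname{sgn}(i-j)\,\gamma_i\gamma_j\langle a_i,b_j\rangle .$$
This bilinear form is antisymmetric. Because $1/\beta_i=1/2+1/(2\gamma_i)$,
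$$p_i=w-\sum_{j<i}e_j-\tfrac12e_i-\tfrac12h_i=w-\tfrac12v-\tfrac12h_i-\tfrac12\sum_j\operatorname{sgn}(i-j)\gamma_jh_j .$$
Hence, for every $z\in\mathbb X$,
$$\sum_i\langle e_i,p_i'-z\rangle=\langle v,w'-z\rangle-\tfrac12\langle v,v'\rangle-\tfrac12\sum_i\gamma_i\langle h_i,h_i'\rangle-\tfrac12B(h,h'). \tag{4}$$

**Lemma 3.1.** Let $z\in C_1\cap\dots\cap C_N$ and $\sigma:=\sum_i\langle e_i,p_i-z\rangle$. Then:

(i) $0\le S\le\sigma$ and $2\langle v,w-z\rangle=\|v\|^2+E+2\sigma$. Consequently,
$$\|Tw-z\|^2=\|w-z\|^2-E-2\sigma .$$

(ii) $\|q\|^2\le\Gamma D/3$.

(iii) There is a constant $c<1$, depending only on $\Gamma$, such that
$$0\le\Psi\le S+\tfrac14(1+2\Gamma)E\le c\,\Gamma\|w-z\|^2 .$$

**Proof.** (i) Use Lemma 2.2(ii), and (4) with $w'=w$.

(ii) Divide $[-\Gamma,\Gamma]$ into consecutive intervals of lengths $2\gamma_1,\dots,2\gamma_N$. Their midpoints are the numbers $\rho_i$. By convexity,
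$$\sum_i2\gamma_i\rho_i^2\le\int_{-\Gamma}^{\Gamma}t^2\,dt=2\Gamma^3/3 .$$
The Cauchy–Schwarz inequality now gives $\|q\|^2\le\Gamma^{-2}(\Gamma^3/3)D$.

(iii) By (ii),
$$\tfrac12|\langle q,v\rangle|\le\tfrac14\|v\|^2+\tfrac1{12}\Gamma D .$$
Together with (3), this proves the first two inequalities. For the third, let $\lambda:=(1+\Gamma)/(2\Gamma)$. Expanding $\|w-z-\lambda v\|^2\ge0$ and using (i), we obtain
$$\|w-z\|^2\ge\lambda(\|v\|^2+E+2S)-\lambda^2\|v\|^2 .$$
As $\|v\|^2=\Gamma(E-D)$, this is the same as
$$\Gamma\|w-z\|^2\ge(1+\Gamma)S+\frac{1+\Gamma}2D+\frac{(1+\Gamma)^2}4(E-D).$$
Comparing the coefficients of the nonnegative numbers $S$, $D$, and $E-D$ shows that we may take
$$c:=\max\left\{\frac{1+2\Gamma}{(1+\Gamma)^2},\ \frac{1+2\Gamma}{2+2\Gamma}\right\}<1. \qquad\square$$

The next estimate is an approximate subgradient inequality for $\Psi$. What matters later is that the constant $5/6$ is less than 1.

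**Lemma 3.2.** For all $w,w'\in\mathbb X$,
$$\langle v,w'-w\rangle\le\Psi'-\Psi+\tfrac56\Gamma D .$$

**Proof.** By Lemma 2.2(i), $\sum_i\langle e_i,p_i'-p_i\rangle\le S'-S$. We evaluate the left side by subtracting from (4) its special case $w'=w$. This gives
$$\langle v,w'-w\rangle\le S'-S+\tfrac12\langle v,v'-v\rangle+\tfrac12\sum_i\gamma_i\langle h_i,h_i'-h_i\rangle+\tfrac12B(h,h').$$
Apply the identity $2\langle a,a'-a\rangle=\|a'\|^2-\|a\|^2-\|a'-a\|^2$, and discard the terms $-\gamma_i\|h_i'-h_i\|^2/4$. Then
$$\langle v,w'-w\rangle\le S'-S+\tfrac14(\|v'\|^2-\|v\|^2)+\tfrac14(E'-E)-\tfrac14\|v'-v\|^2+\tfrac12B(h,h'). \tag{5}$$
Next, substitute $h_i=r_i+v/\Gamma$ and $h_i'=r_i'+v'/\Gamma$. The form $B$ vanishes on pairs of constant tuples, so
$$\begin{aligned}B(h,h')&=\langle q,v'\rangle-\langle q',v\rangle+B(r,r')\\&=\langle q,v\rangle-\langle q',v'\rangle+\langle q+q',v'-v\rangle+B(r,r').\end{aligned}$$
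By Lemma 3.1(ii),
$$\tfrac12\langle q+q',v'-v\rangle\le\tfrac14\|v'-v\|^2+\tfrac14\|q+q'\|^2\le\tfrac14\|v'-v\|^2+\tfrac16\Gamma(D+D').$$
By the Cauchy–Schwarz inequality,
$$\tfrac12B(r,r')\le\tfrac12\Big(\sum_i\gamma_i\|r_i\|\Big)\Big(\sum_j\gamma_j\|r_j'\|\Big)\le\tfrac12\Gamma\sqrt{DD'}\le\tfrac14\Gamma(D+D').$$
Inserting these bounds into (5) yields
$$\langle v,w'-w\rangle\le\big(\Psi'-\tfrac5{12}\Gamma D'\big)-\big(\Psi-\tfrac5{12}\Gamma D\big)+\tfrac5{12}\Gamma(D+D'),$$
which is the assertion. □

## 4. Method of Overreflection-Projection

Starting from $x_0\in\mathbb X$, the method generates
$$g_k:=P_Kx_k-x_k,\qquad w_k:=x_k+\alpha g_k,\qquad x_{k+1}:=Tw_k. \tag{6}$$
In the setting of Example 2.1(i), this is (1). We abbreviate
$$\tau:=\alpha-2,\qquad\theta:=\tau\Gamma,$$
and we write $v_k,S_k,E_k,D_k,\sigma_k,\Psi_k$ for the quantities of Section 3 at the point $w_k$.

**Theorem 4.1.** Suppose that $K$ is obtuse, $C\neq\emptyset$, $\alpha\ge2$, and (2) holds. Then, for every $x_0\in\mathbb X$, the sequences $(x_k)$ and $(w_k)$ defined by (6) converge weakly to a common point of $C$.

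**Proof.** Fix $z\in C$. The argument has five steps.

Step 1. We have $\alpha\|g_{k+1}\|^2\le\|v_k\|^2+\langle v_k,w_{k+1}-w_k\rangle$.

Since $K$ is obtuse, $w_k\in K$ by Lemma 2.1(iii). We may therefore use $w_k$ as the test point in Lemma 2.1(i) at $x_{k+1}=w_k-v_k$. This gives
$$\|g_{k+1}\|^2\le\langle v_k,g_{k+1}\rangle. \tag{7}$$
Multiply by $\alpha$ and note that $\alpha g_{k+1}=v_k+w_{k+1}-w_k$.

Step 2. The numbers $V_k(z):=\|w_k-z\|^2-\tau\Psi_k$ satisfy
$$(1-c\theta)\|w_k-z\|^2\le V_k(z)\le\|w_k-z\|^2, \tag{8}$$
$$V_{k+1}(z)\le V_k(z)-(1-\theta)E_k-\tfrac16\theta D_k-2\sigma_k. \tag{9}$$

Lemma 3.1(iii) gives (8). Step 1, Lemma 3.2, and (3) give
$$\alpha\|g_{k+1}\|^2\le\Gamma E_k-\tfrac16\Gamma D_k+\Psi_{k+1}-\Psi_k .$$
Lemma 2.1(ii) and Lemma 3.1(i) give
$$\|w_{k+1}-z\|^2\le\|w_k-z\|^2-E_k-2\sigma_k+\tau\alpha\|g_{k+1}\|^2 .$$
Since $\tau\ge0$, the last two inequalities combine to (9).

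Step 3. The sequence $(w_k)$ is bounded, $S_k\to0$, and $E_k\to0$.

We have $0\le\theta\le1$ and $c<1$. Hence, by Step 2, $(w_k)$ is bounded and each term subtracted in (9) is summable. In particular, $0\le S_k\le\sigma_k\to0$. If $\theta<1$, then also $E_k\to0$.

Suppose that $\theta=1$. Then $N\ge2$ by (2), and $D_k\to0$. We suppress the index $k$ on $h_i,r_i,p_i$. These vectors are bounded, because $E_k\le\|w_k-z\|^2$. From $D_k\to0$, we get $h_1-h_2=r_1-r_2\to0$. The summands of $\sigma_k$ are nonnegative, so $\langle h_i,p_i-z\rangle\to0$ for each $i$. Therefore,
$$\langle h_1,p_1-p_2\rangle=\langle h_1,p_1-z\rangle-\langle h_2,p_2-z\rangle+\langle h_2-h_1,p_2-z\rangle\to0 .$$
On the other hand, the formula for $p_i$ preceding (4) shows that
$$p_1-p_2=\tfrac12(\gamma_1+\gamma_2)h_1+\tfrac12(\gamma_2+1)(h_2-h_1).$$
It follows that $h_1\to0$. Thus $v_k=\Gamma(h_1-r_1)\to0$, and $E_k\to0$ by (3).

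Step 4. Every weak cluster point of $(w_k)$ belongs to $C$.

By Step 3, all steps $e_i$ of the $k$th sweep tend to 0. Hence $y_{i-1}-w_k\to0$ and
$$f_i(y_{i-1})=s_i+\|e_i\|^2/(2\beta_i)\to0 .$$
The functions $f_i$ are weakly lower semicontinuous, so they vanish at each weak cluster point of $(w_k)$. Such a point also lies in the weakly closed set $K$.

Step 5. Both sequences converge weakly.

By Step 3 and Lemma 3.1(iii), $\Psi_k\to0$. As $(V_k(z))$ converges, so does $(\|w_k-z\|)$. Since $z\in C$ was arbitrary, Fact 2.3 shows that $(w_k)$ converges weakly to a point of $C$. The sequence $x_{k+1}=w_k-v_k$ has the same weak limit. □

**Theorem 4.2.** In the setting of Theorem 4.1, suppose that $(\alpha-2)\Gamma<1$. Then
$$\sum_kE_k\le d^2(w_0,C)/(1-\theta).$$
Suppose in addition that there is $\kappa>0$ with
$$d(w_k,C)\le\kappa\max_i\|\nabla f_i(w_k)\|,\qquad\forall k. \tag{10}$$
Then $(x_k)$ and $(w_k)$ converge in norm at an R-linear rate.

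**Proof.** Summing (9) with $z=P_Cw_0$ gives the first assertion.

In any sweep,
$$\|\nabla f_i(w)\|\le\|e_i\|+\beta_i\|w-y_{i-1}\|\le2\sum_j\|e_j\|\le2\sqrt{\Gamma E}.$$
Let $W_k:=\min_{z\in C}V_k(z)=d^2(w_k,C)-\tau\Psi_k\ge0$. By (10), $W_k\le4\kappa^2\Gamma E_k$. Taking $z=P_Cw_k$ in (9), we obtain
$$W_{k+1}\le\Big(1-\frac{1-\theta}{4\kappa^2\Gamma}\Big)W_k .$$
For the same $z$ and all $j\ge k$, (8) and (9) give $(1-c\theta)\|w_j-z\|^2\le W_k$. Hence
$$\|w_j-w_k\|\le2\sqrt{W_k/(1-c\theta)},$$
and $(w_k)$ converges R-linearly to its weak limit $\bar x\in C$. Finally, $\|x_{k+1}-\bar x\|\le\|w_k-\bar x\|$ by Lemma 3.1(i). □

**Remark 4.1.** We add three comments.

(i) For the iteration (1), condition (10) holds if the constraints are boundedly linearly regular. This means that, on each bounded set, $d(\cdot,C)$ is at most a constant times the largest distance to $K,C_1,\dots,C_N$. Polyhedral constraints in Euclidean space have this property (Ref. 13).

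(ii) If the other sets are treated simultaneously, as in Example 2.1(ii), then $N=1$ and $\Gamma=1$. Thus every $\alpha\in[2,3)$ is admissible, regardless of the number of sets.

(iii) For $N=1$ and an exact projection, the Lyapunov function is simply
$$\|w_k-z\|^2-\tfrac12(\alpha-2)\,d^2(w_k,C_1).$$
It decreases by at least $(3-\alpha)\,d^2(w_k,C_1)$ in each iteration.

## 5. Sharpness of the Threshold

We now return to (1), with $\alpha\ge2$ and $\beta_1,\dots,\beta_N$ fixed. The idea is to find a periodic orbit of $w\mapsto P_K^\alpha(w-v)$ for a fixed vector $v$, and then to realize the translation by a sweep through $N$ hyperplanes. Call a real number $\eta$ *attainable* if
$$2\eta>1+1/\Gamma,\qquad\text{or}\qquad N=1\ \text{ and }\ 2\eta=1+1/\Gamma .$$

**Lemma 5.1.** Let $\eta$ be attainable, let $Y$ be a Euclidean plane, and let $v\in Y\setminus\{0\}$. Then there are a point $y\in Y$ and lines $\ell_1,\dots,\ell_N$ through the origin of $Y$ such that
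$$P_{\ell_N}^{\beta_N}\cdots P_{\ell_1}^{\beta_1}y=y-v,\qquad\langle y,v\rangle\le\eta\|v\|^2 .$$

**Proof.** For lines through the origin, Lemma 3.1(i) applies with $z=0$ and $\sigma=0$. Thus a sweep from $y$ with displacement $v\neq0$ satisfies
$$2\langle y,v\rangle/\|v\|^2=1+E/\|v\|^2 .$$
Since we may rotate and rescale, it suffices to find some sweep for which the right side is at most $2\eta$.

If $N=1$, any $y\notin\ell_1$ will do, because $E/\|v\|^2=1/\Gamma$.

If $N\ge2$, take $y=y_0=(1,0)$ and a small $\varepsilon>0$. Define $\ell_i$ recursively by rotating the line $\mathbb Ry_{i-1}$ counterclockwise through the angle $\varepsilon/(2-\beta_i)$. By induction, $y_{i-1}=y+O(\varepsilon)$ and
$$e_i=-\gamma_i\varepsilon\,(0,1)+O(\varepsilon^2).$$
Hence $E=\Gamma\varepsilon^2+O(\varepsilon^3)$ and $\|v\|^2=\Gamma^2\varepsilon^2+O(\varepsilon^3)$. So $E/\|v\|^2\to1/\Gamma$ as $\varepsilon\to0$, which suffices. □

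**Lemma 5.2.** Let $K_0$ be a closed convex cone in a Euclidean space $\mathbb X_0$, let $v\in K_0\setminus\{0\}$, and let $\eta$ be attainable. Suppose that $(w_k)_{k\in\mathbb Z}$ is a nonconstant periodic sequence with
$$w_{k+1}=P_{K_0}^\alpha(w_k-v),\qquad\langle w_k,v\rangle=\eta\|v\|^2,\qquad\forall k .$$
Put $K:=K_0\times\mathbb R_+$. Then there are hyperplanes $C_1,\dots,C_N$ in $\mathbb X_0\times\mathbb R$, with $C\ne\emptyset$, for which (1) has a nonconstant periodic orbit.

**Proof.** Apply Lemma 5.1 to the plane $Y:=\mathbb Rv\times\mathbb R$ and the vector $(v,0)$. We obtain lines $\ell_i$ and a point $y=(\eta'v,\xi')$ with $\eta'\le\eta$. Choose $\xi\ge|\xi'|$ and set
$$z:=\big((\eta-\eta')v,\ \xi-\xi'\big)\in K,\qquad C_i:=z+\ell_i+Y^\perp .$$
Then $z\in C$. For every $k$, the $Y$-component of $(w_k,\xi)-z$ is $y$. Hence the sweep maps $(w_k,\xi)$ to $(w_k-v,\xi)$, and $P_K^\alpha$ maps this point to $(w_{k+1},\xi)$. Thus $x_k:=(w_{k-1}-v,\xi)$ is the required orbit. □

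**Theorem 5.1.** Suppose that $\alpha\ge2$ and that (2) fails. Let $m:=\lceil\alpha/2\rceil$. Then there are a polyhedral obtuse cone $K$ and hyperplanes $C_1,\dots,C_N$ in $\mathbb R^{2m+1}$, with $C\ne\emptyset$, for which (1) has a nonconstant periodic orbit.

**Proof.** The failure of (2) says precisely that $\eta:=(\alpha-1)/2$ is attainable. It also forces $\alpha>2$, so that $2\le m<\alpha\le2m$. Put
$$\lambda:=2m/\alpha-1\in[0,1).$$
All indices in this proof are taken modulo $2m$.

Step 1. The cone. Let $c_0:=1$, $c_m:=\lambda$, and $c_j:=0$ otherwise. The matrix $(c_{j-k})$ is positive definite. Hence there is a basis $(g_k)$ of $\mathbb R^{2m}$ with $\langle g_j,g_k\rangle=c_{j-k}$. Define
$$K_0:=\{x:\langle x,g_k\rangle\ge0,\ \forall k\},\qquad v:=\frac\alpha{2m}\sum_kg_k .$$
The cone $K_0^\oplus$ is generated by the vectors $g_k$, and these lie in $K_0$. So $K_0$ is obtuse, and so is $K_0\times\mathbb R_+$. Moreover, $\langle v,g_k\rangle=1$ for all $k$. Thus $v\in K_0$ and $\|v\|^2=\alpha$.

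Step 2. The orbit. Define $w_k$ by $\langle w_k,g_{k+j}\rangle=a_j$, where
$$a_j:=\begin{cases}j-1,&1\le j\le m,\\ j-1-2m+\alpha,&m<j\le2m.\end{cases}$$
Using $\alpha\lambda=2m-\alpha$, we check that $a_{j-1}=a_j-1+\alpha c_{j-1}$ for all $j$. Taking inner products with the basis vectors $g_{k+j}$, we see that this means
$$w_{k+1}=w_k-v+\alpha g_{k+1}. \tag{11}$$
The sequence is periodic. It is not constant, because $\|\alpha g_{k+1}\|^2=\alpha^2\ne\|v\|^2$. Since $\sum_ja_j=m(\alpha-1)$, we also have
$$\langle w_k,v\rangle=\alpha(\alpha-1)/2=\eta\|v\|^2 .$$

Step 3. The projections. Let $u_{k+1}:=w_k-v+g_{k+1}$. Then
$$\langle u_{k+1},g_{k+j}\rangle=a_j-1+c_{j-1}=\begin{cases}0,&j=1,\\ j-2,&2\le j\le m,\\(\alpha-m)(\alpha-2)/\alpha,&j=m+1,\\ j-2-2m+\alpha,&m+2\le j\le2m.\end{cases}$$
All these numbers are nonnegative. Hence $u_{k+1}\in K_0$ and $u_{k+1}\perp g_{k+1}$. By Fact 2.1, $P_{K_0}(w_k-v)=u_{k+1}$. Therefore (11) states that $w_{k+1}=P_{K_0}^\alpha(w_k-v)$, and Lemma 5.2 completes the proof. □

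**Remark 5.1.** Self-Dual Cones. Restricting attention to self-dual cones does not enlarge the region (2). To see this, take $\xi$ in Lemma 5.2 so large that the finitely many vectors $(g_k,0)$, $(u_k,\xi)$, and $z$ have pairwise nonnegative inner products. By Zorn's lemma, they lie in a maximal set $K'$ with this property. Maximality forces $K'=(K')^\oplus$, so $K'$ is a self-dual cone (compare Ref. 14). By Fact 2.1, replacing $K$ with $K'$ leaves the orbit unchanged, and $z$ remains feasible.

## 6. Nonnegative Orthant and Positive-Semidefinite Cone

For $K=\mathbb R^n_+$, the map $P_K^\alpha$ multiplies the negative coordinates by $1-\alpha$. For the cone $K=\mathbb S^n_+$ of positive semidefinite matrices, it does the same to the negative eigenvalues. In both cases, an overreflection costs no more than a reflection.

**Corollary 6.1.** Let $n\ge3$, let $K$ be $\mathbb R^n_+$ or $\mathbb S^n_+$, and let $\alpha\ge2$. The iteration
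$$x_{k+1}=P_LP_K^\alpha x_k$$
converges to a point of $K\cap L$, for every affine subspace $L$ meeting $K$ and every $x_0$, if and only if $\alpha<3$. For the orthant, the convergence is then R-linear.

**Proof.** Sufficiency and the rate follow from Theorems 4.1 and 4.2 and Remark 4.1(i).

Let $\alpha\ge3$. In $\mathbb R^3$, let $L$ be the plane on which the coordinates sum to $\alpha-3$. It meets $\mathbb R^3_+$. With $b:=\alpha/3-1\ge0$ and $b':=2\alpha/3-1$, we have
$$(-1,b,b')\ \overset{P_K^\alpha}{\longmapsto}\ (\alpha-1,b,b')\ \overset{P_L}{\longmapsto}\ (b',-1,b).$$
One iteration thus shifts the coordinates cyclically. Both maps commute with this shift, so the orbit has period 3. For $n>3$, append zero coordinates. For $\mathbb S^n_+$, use the corresponding diagonal matrices and the constraint $X_{11}+X_{22}+X_{33}=\alpha-3$. □

With several constraints, the orthant stays close to the worst case.

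**Corollary 6.2.** Let $K=\mathbb R^3_+$ and $\beta_1=\dots=\beta_N=1$. If
$$\alpha>2+\frac1{N-1/2},$$
then there are planes $C_1,\dots,C_N$, with $C\neq\emptyset$, for which (1) has an orbit of period 2.

**Proof.** In Lemma 5.2, take $K_0=\mathbb R^2_+$ and $v=(\alpha/2,\alpha/2)$. Let $w_k$ alternate between $(\alpha-1,\alpha/2-1)$ and $(\alpha/2-1,\alpha-1)$. Then $\eta=3/2-2/\alpha$, and $2\eta>1+1/N$ is equivalent to the assumed bound on $\alpha$. □

**Example 6.1.** Speed and Loss of Monotonicity. Let $K=\mathbb R^2_+$ and $L=\mathbb Ru$, where $u=(a,-b)$ is a unit vector with $a,b>0$. Then $K\cap L=\{0\}$ and, for $t\ge0$,
$$P_LP_K^\alpha(tu)=(1-\alpha b^2)\,tu,\qquad P_LP_K^\alpha(-tu)=(\alpha a^2-1)\,tu .$$
Consider small values of $b$.

(i) If $x_0=u$, then $x_k=(1-\alpha b^2)^ku$. As $b\to0$, the number of iterations needed for a given accuracy is asymptotically proportional to $1/\alpha$. A value of $\alpha$ near 3 therefore saves nearly one third of the iterations of the method of reflection-projection.

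(ii) If $x_0=-u$ and $\alpha>2$, then $\|x_1\|>\|x_0\|$. So $(x_k)$ is not Fejér monotone.

(iii) If $x_0=w_0=(1,0)$, then
$$\|w_1\|^2=(1-b^2)\big(1+\alpha(\alpha-2)b^2\big).$$
For $\alpha>1+\sqrt2$, this exceeds $\|w_0\|^2$. So $(w_k)$ is not Fejér monotone either.

## 7. Results for Nonobtuse Cones

Obtuseness was needed above only to ensure that $w_k\in K$. For an arbitrary closed convex cone, its failure is measured by
$$\delta:=\sup\{-\langle g,g'\rangle:\ g,g'\in K^\oplus,\ \|g\|\le1,\ \|g'\|\le1\}\in[0,1].$$
Indeed, $\delta=0$ if and only if $K^\oplus\subseteq K^{\oplus\oplus}=K$.

**Theorem 7.1.** Let $K$ be any closed convex cone, and suppose that $C\ne\emptyset$, $\alpha\ge2$, and
$$(\alpha-2)\Gamma+(\alpha-1)\delta<1 .$$
Then the sequences $(x_k)$ and $(w_k)$ defined by (6) converge weakly to a common point of $C$.

**Proof.** Put $\mu:=(\alpha-1)\delta<1$. Since $w_k=P_Kx_k+(\alpha-1)g_k$, we have $\langle w_k,g_{k+1}\rangle\ge-\mu\|g_k\|\|g_{k+1}\|$. In place of (7), we therefore obtain
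$$\|g_{k+1}\|^2\le\langle v_k,g_{k+1}\rangle+\mu\|g_k\|\|g_{k+1}\|. \tag{12}$$
This implies
$$(1-\mu)\|g_{k+1}\|^2\le\langle v_k,g_{k+1}\rangle+\tfrac12\mu\big(\|g_k\|^2-\|g_{k+1}\|^2\big).$$
Let $\tilde\tau:=\tau/(1-\mu)$ and $\tilde\theta:=\tilde\tau\Gamma<1$. For $z\in C$, set
$$\tilde V_k:=\|w_k-z\|^2-\tilde\tau\Psi_k+\tfrac12\tilde\tau\alpha\mu\|g_k\|^2 .$$
The computation in Steps 1 and 2 of the proof of Theorem 4.1 now gives
$$\tilde V_k\ge(1-c\tilde\theta)\|w_k-z\|^2,\qquad\tilde V_{k+1}\le\tilde V_k-(1-\tilde\theta)E_k-2\sigma_k .$$
Hence $(w_k)$ is bounded, and $E_k$, $S_k$, $\Psi_k$, and $v_k$ all tend to 0. By (12), $\|g_{k+1}\|\le\|v_k\|+\mu\|g_k\|$, so $g_k\to0$. Consequently, $(\|w_k-z\|)$ converges and
$$d(w_k,K)\le(\alpha-1)\|g_k\|\to0 .$$
Steps 4 and 5 apply as before. □

**Corollary 7.1.** Let $K$ be a closed convex cone in a Euclidean space, and fix $\beta_1,\dots,\beta_N$. There is some $\alpha>2$ for which (1) converges, for all $C_1,\dots,C_N$ with $C\ne\emptyset$ and all $x_0$, if and only if $K$ has nonempty interior.

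**Proof.** If $K$ has nonempty interior, then $K^\oplus$ contains no line. By compactness, $\delta<1$, and Theorem 7.1 applies to all $\alpha>2$ sufficiently close to 2. Otherwise, choose $x_0\ne0$ orthogonal to $K$, and let $C_i=\mathbb X$ for all $i$. Then $x_k=(1-\alpha)^kx_0$ diverges. □

## 8. Conclusions

For an obtuse cone, the reflection is not the limit of admissible relaxation. Over all consistent problems, the exact excess allowed is $1/\Gamma$, and the endpoint is admissible precisely when $N\ge2$. For a single further constraint with its exact projection, the admissible range is $\alpha<3$, and this cannot be improved for the orthant or the positive semidefinite cone of order at least 3.

Several matters are left open. For the orthant and $N\ge2$ exact projections, we have only located the threshold between $2+1/N$ and $2+1/(N-1/2)$. We do not know the threshold for the second-order cone, and we do not claim that Theorem 7.1 is sharp when $\delta>0$. Finally, Example 6.1 shows that overreflection can be faster, but we have not run numerical experiments, and the best value of $\alpha$ will depend on the problem.
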